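# Forgetting without Loss: Deciding Synonymy of ALCI-TBoxes over a Shared Set of Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two TBoxes are synonymous, or definitionally equivalent, if each is obtained from the other by defining new concept names and forgetting old ones that remain definable. We study this relation for the description logic ALCI when the role names stay fixed. We show that first-order definitions are no more powerful than ALCI-definitions, give a complete invariant for synonymy, and prove that deciding it is ExpSpace-complete, already for a single role name. Thus the isomorphism problem for finitely presented tense algebras is ExpSpace-complete. Definitions of double exponential role depth always suffice and are sometimes necessary. As a by-product, it is ExpTime-complete to decide whether two TBoxes have equally many models over every finite interpretation of the shared signature, a condition that is strictly weaker than synonymy.

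## 1 Introduction

An ontology, or *TBox*, in a description logic (DL) reflects two decisions of its designer: what to say about the domain, and which concept names to say it with. One ontology of a university may speak of advisors and tutors where another speaks only of staff, and yet each may be able to define the terms of the other. Recognizing this situation matters when ontologies are aligned or refactored, and when data must be moved to another vocabulary and back.

The basic operation for changing a vocabulary is *forgetting*, also known as uniform interpolation. Lutz and Wolter [13] laid its foundations for ALC. They characterized when the result of forgetting is expressible as a TBox, proved this question 2-ExpTime-complete, and gave tight bounds on the size of the result. Forgetting normally discards information, but not when the forgotten name is definable from the remaining ones. The equivalence relation generated by such lossless steps is the classical notion of *synonymy* [4].

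Algorithms for forgetting and for Beth definability [6] can check a single step. They do not decide synonymy, because the definitions that connect two given TBoxes are unknown, need not be unique, and have no evident size bound. Algebraically, the existence of a uniform interpolant amounts to finite presentability of a finitely generated subalgebra [10]. Synonymy is the *isomorphism problem* for finitely presented algebras.

The closest earlier work concerns the conjugacy of shifts of finite type. Williams [17] classified one-sided shifts by merging states until a unique normal form is reached, and Aubrun and Béal [1] extended this to trees. The two-sided problem, where translations look both forwards and backwards, is much harder. Its natural algebraic invariant is incomplete [9], and a decision procedure for the mixing case was announced only recently [19]. Inverse roles put us in the two-sided situation, over arbitrary graphs instead of lines.

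This paper settles the synonymy problem for ALCI, the extension of ALC with inverse roles, when only concept names may be redefined. There are three main results.

1. *Characterization.* First-order definitions can always be replaced with ALCI-concepts, and synonymy has a finite complete invariant. It consists of an integer-weighted graph and a connected component in a space of set families on that graph. The graph records how many models the TBox has. The component is a further obstruction that counting cannot detect.
2. *Complexity.* Synonymy is ExpSpace-complete. The lower bound holds for one role name and TBoxes of role depth one.
3. *Definitions.* They can be computed when they exist, and their worst-case role depth is double exponential.

Several ingredients come from elsewhere. Merging to a normal form is Williams's idea. Negative weights are used to remove existential quantifiers in weighted model counting [16]. That homomorphism counts determine twin-free weighted graphs is due to Lovász [11] and, for weights of arbitrary sign, to Cai and Govorov [5]. Our lower bound follows the pattern of hardness proofs for reconfiguration problems [8, 18]. The main new step is a way to turn cancellations between weights into definable bijections between models, together with the invariant that this leaves behind.

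Proofs that are not given in the main text are in the appendix.

## 2 Getting Started

A *role* $\rho$ is a role name $r$ or its inverse $r^-$, where $(r^-)^-=r$. *Concepts* are built from $\top$ and concept names using $\neg C$, $C\sqcap D$ and $\exists\rho.C$, with the usual abbreviations. A *TBox* is a finite set of inclusions $C\sqsubseteq D$. The semantics is standard [2]. We call $e$ a *$\rho$-neighbour* of $d$ in an interpretation $\mathcal I$ if $(d,e)\in\rho^{\mathcal I}$. TBox satisfiability is ExpTime-complete, and an inclusion that holds in all finite models of a TBox holds in all its models [2].

The *role depth* of a concept is its nesting depth of existential restrictions. The *$k$-profile* of an element is the set of concepts of role depth at most $k$ that it satisfies. Over a finite signature there are finitely many $k$-profiles, each defined by a concept of role depth at most $k$.

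**Throughout, $\Sigma$ is a finite signature that contains all role names of the TBoxes considered.** It may also contain concept names, which are then to be left unchanged. The concept names of a TBox $\mathcal T$ outside $\Sigma$ are *private*. When comparing $\mathcal T_1$ and $\mathcal T_2$, we first rename their private names apart, and we write $n$ for the total length of $\mathcal T_1$, $\mathcal T_2$ and $\Sigma$. For a $\Sigma$-interpretation $\mathcal F$, let $\mathrm{Mod}_{\mathcal T}(\mathcal F)$ be the set of models of $\mathcal T$ that expand $\mathcal F$ by the private names of $\mathcal T$.

**Definition 1.** $\mathcal T_1$ and $\mathcal T_2$ are *$\Sigma$-synonymous* if $\mathcal T_1\cup\mathcal D_1$ and $\mathcal T_2\cup\mathcal D_2$ are logically equivalent for some $\mathcal D_1,\mathcal D_2$ of the following form. The set $\mathcal D_i$ contains one definition $\forall x\,(B(x)\leftrightarrow\varphi_B(x))$ for each private name $B$ of the other TBox, where $\varphi_B$ is a first-order formula with equality over $\Sigma\cup\mathrm{sig}(\mathcal T_i)$.

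Equivalently, there are mutually inverse bijections between $\mathrm{Mod}_{\mathcal T_1}(\mathcal F)$ and $\mathrm{Mod}_{\mathcal T_2}(\mathcal F)$ that are defined by the same formulas for all $\mathcal F$. Synonymous TBoxes are therefore *$\Sigma$-equinumerous*: these two sets have the same size for every finite $\mathcal F$.

**Example 2.** (i) Let $\Sigma=\{\mathsf{Grad},\mathsf{supervises}\}$ and $C=\exists\mathsf{supervises}.\mathsf{Grad}$. The TBox
$$\{\mathsf{Advisor}\sqsubseteq C,\quad \mathsf{Tutor}\sqsubseteq\neg C,\quad \mathsf{Advisor}\sqcup\mathsf{Tutor}\sqsubseteq\neg\mathsf{Grad}\}$$
is $\Sigma$-synonymous with $\{\mathsf{Staff}\sqsubseteq\neg\mathsf{Grad}\}$. Use $\mathsf{Staff}\equiv\mathsf{Advisor}\sqcup\mathsf{Tutor}$ in one direction, and $\mathsf{Advisor}\equiv\mathsf{Staff}\sqcap C$ and $\mathsf{Tutor}\equiv\mathsf{Staff}\sqcap\neg C$ in the other.

(ii) For $\Sigma=\{r\}$, the TBoxes
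$$\mathcal T_A=\{A\sqsubseteq\exists r.A\sqcup\exists r^-.\neg A\},\qquad \mathcal T_B=\{\neg B\sqsubseteq\exists r.B\sqcup\exists r^-.\neg B\}$$
are equinumerous but not synonymous. We prove this in Example 8.

Our first result removes the need for first-order definitions.

**Theorem 3.** *If two ALCI-TBoxes are $\Sigma$-synonymous, then this is witnessed by definitions $B\equiv C_B$ in which all $C_B$ are ALCI-concepts.*

Consequently, synonymous TBoxes arise from one common TBox by forgetting definable names. Conversely, if $\mathcal T\models B\equiv C$ for a private name $B$ that does not occur in $C$, then forgetting $B$ amounts to substituting $C$ for it, and this preserves synonymy.

A *tense algebra* is a Boolean algebra with a pair of conjugate operators. For $\Sigma=\{r\}$, a TBox $\mathcal T$ is the same thing as a finite presentation of a tense algebra, namely the algebra of concepts modulo $\mathcal T$ with the operators $\exists r$ and $\exists r^-$. By Theorem 3, $\{r\}$-synonymy is isomorphism of these algebras.

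## 3 Characterizing Synonymy

A *graph* $G$ consists of a finite, possibly empty set $V$ of vertices and a relation $E_r\subseteq V\times V$ for each role name $r\in\Sigma$. Each vertex $v$ has a *weight* $w(v)\in\mathbb Z$ and a *label*, which is a set of concept names from $\Sigma$. Isomorphisms preserve all these data. We write $V_\lambda$ for the set of vertices with label $\lambda$, and $w(X)$ for the total weight of $X\subseteq V$.

A *tiling* of a relation is a partition into non-empty rectangles $X\times Y$, called *tiles*, with *sides* $X$ and $Y$. A tiling of $G$ consists of a tiling of each $E_r$. It is an *$\mathfrak A$-tiling* if all sides belong to $\mathfrak A$.

**Definition 4.** A family $\mathfrak A\subseteq 2^V$ is *admissible* for $G$ if

1. it contains $\emptyset$ and all $V_\lambda$, and is closed under intersections and disjoint unions;
2. $w(X)\ge 0$ for all $X\in\mathfrak A$;
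3. $G$ has an $\mathfrak A$-tiling.

We then call $(G,\mathfrak A)$ a *system*. Two admissible families are *linked* if they are joined by a sequence of admissible families in which consecutive members are comparable under inclusion. Their *distance* is the least number of steps in such a sequence.

**From TBoxes to systems.** Let $\Gamma$ be a finite set of concepts that is closed under subconcepts and contains the concepts of $\mathcal T$ and the concept names of $\Sigma$. A *type* is a set $t\subseteq\Gamma$ that respects the Boolean connectives and the inclusions of $\mathcal T$. Let $\mathrm{ex}(t)$ be the set of existential restrictions in $t$, and let
$$W_\rho(t)=\{\exists\rho.C\in\Gamma\mid C\in t\}$$
be the set of restrictions that a $\rho$-neighbour of type $t$ witnesses.

A set $P$ of types determines a system $S(P)$. Its vertices are the pairs $(t,L)$ with $t\in P$ and $L\subseteq\mathrm{ex}(t)$. Such a vertex has label $t\cap\Sigma$ and weight $(-1)^{|\mathrm{ex}(t)\setminus L|}$, and
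$$((t,L),(t',L'))\in E_r\quad\text{iff}\quad W_r(t')\subseteq L\ \text{ and }\ W_{r^-}(t)\subseteq L'. \tag{1}$$
The family of $S(P)$ consists of all disjoint unions of sets
$$[t,K]=\{(t,L)\mid K\subseteq L\subseteq \mathrm{ex}(t)\}.$$
This family is admissible. We have $[t,K]\cap[t,K']=[t,K\cup K']$. The weight of $[t,K]$ is $1$ if $K=\mathrm{ex}(t)$ and $0$ otherwise. The non-empty rectangles $[t,W_r(t')]\times[t',W_{r^-}(t)]$ form a tiling, which we call *standard*.

We write $S(\mathcal T)$ for the system obtained from the least $\Gamma$ and the set of all types. It has at most $4^n$ vertices.

**From systems to models.** Fix an $\mathfrak A$-tiling of a system $(G,\mathfrak A)$. A *solution* on a $\Sigma$-interpretation $\mathcal F$ consists of two assignments.

- Each edge $(d,e)\in r^{\mathcal F}$ is assigned a tile $X\times Y$ of $E_r$. We say that $d$ *receives* $X$ and $e$ receives $Y$.
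- Each element $d$ is assigned a number in $\{1,\dots,w(K_d)\}$. Here $K_d$ is the intersection of $V_\lambda$, for the label $\lambda$ of $d$, with all sets that $d$ receives.

We show in the appendix that the solutions for $S(\mathcal T)$ are the models of $\mathcal T$, up to a definable bijection.

**Reductions.** Two vertices are *twins* if they have the same label and, for each $r$, the same successors and the same predecessors. A *reduction* of $(G,\mathfrak A)$ is one of the following operations, followed by a renaming of vertices.

- *Merging.* Take an equivalence relation $\theta$ that relates only twins. Contract each class to one vertex and add up the weights. The new family consists of the images of the sets in $\mathfrak A^\theta=\{X\in\mathfrak A\mid X\text{ is a union of }\theta\text{-classes}\}$.
- *Deletion.* Remove a set $Z$ of vertices, each of weight $0$. The new family consists of all disjoint unions of sets $X\setminus Z$ with $X\in\mathfrak A$.

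A given tiling may separate twins, so the following needs proof.

**Lemma 5.** *$\mathfrak A^\theta$ is admissible for $G$, and every reduction of a system is a system.*

A graph is *reduced* if it has no distinct twins and no vertex of weight $0$. A *normal form* of a system is obtained by applying reductions that decrease the number of vertices until the graph is reduced.

**Theorem 6.** *Let $\mathcal T_1,\mathcal T_2$ be ALCI-TBoxes whose role names are in $\Sigma$, and let $(G_i,\mathfrak A_i)$ be a normal form of $S(\mathcal T_i)$. Then $\mathcal T_1$ and $\mathcal T_2$ are $\Sigma$-synonymous iff there is an isomorphism $\pi:G_1\to G_2$ such that $\pi(\mathfrak A_1)$ and $\mathfrak A_2$ are linked.*

The proof has three parts. Reductions and inclusions of families preserve solutions up to definable bijections. Adding definitions to a TBox can be undone by these operations. Finally, the order of reductions does not matter, up to linkage.

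For a TBox of role depth one, a type can be written as a pair $(c,K)$, where the *colour* $c$ is its set of concept names and $K$ is its set of existential restrictions. The sets $W_\rho$ depend only on the colour.

**Lemma 7.** *Let $\mathcal T$ have role depth one. Suppose that its types are the pairs $(c,K)$ such that $c$ is in a given set of colours, $K\subseteq L_c^+$, and $K\not\subseteq L_c^-$ whenever $c$ is in a given subset $H$ of these colours. Suppose also that $L_c^-\subsetneq L_c^+$ for $c\in H$. Then $S(\mathcal T)$ reduces to a system with*

- *a vertex $(c,L_c^+)$ of weight $1$ for each colour $c$,*
- *a vertex $(c,L_c^-)$ of weight $-1$ for each $c\in H$,*
- *edges given by (1), and a family that contains $\{(c,L_c^+),(c,L_c^-)\}$ for each $c\in H$.*

**Example 8.** Lemma 7 applies to both TBoxes of Example 2(ii), with $L_c^+$ containing both existential restrictions and $L_c^-=\emptyset$. They yield the same reduced graph. It has vertices $p$ (the name holds) and $q$ (it fails) of weight $1$, and a vertex $*$ of weight $-1$. Its edges are
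$$\{p,q\}^2\cup\{(p,*),(*,q)\}.$$
It has no non-trivial automorphism. The family for $\mathcal T_A$ contains $\{*,p\}$ and that for $\mathcal T_B$ contains $\{*,q\}$.

In any admissible family, the least member $X$ that contains $*$ must contain $p$ or $q$, since $w(X)\geq0$. It cannot contain both. Otherwise the tiles of $(*,q)$ and $(p,*)$ would both contain $(p,q)$, so they would coincide and contain the non-edge $(*,*)$. Hence $X$ is $\{*,p\}$ or $\{*,q\}$, and it is the same for comparable families. By Theorem 6, the TBoxes are not synonymous. They are equinumerous by the next theorem.

**Theorem 9.** *In the setting of Theorem 6, $\mathcal T_1$ and $\mathcal T_2$ are $\Sigma$-equinumerous iff $G_1\cong G_2$. Deciding this is ExpTime-complete. Each class of equinumerous TBoxes splits into finitely many synonymy classes.*

In contrast, asking only whether expansions *exist*, instead of counting them, leads to model-conservativity, which is undecidable already for ALC [12].

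## 4 Reconfiguration / Complexity

An admissible family can have double exponentially many members. Up to linkage, however, it is determined by any one of its tilings, and a tiling has only exponential size. Theorem 6 thus reduces synonymy to a reachability problem between tilings. This algorithm is optimal.

**Theorem 10.** *Given two ALCI-TBoxes and a signature $\Sigma$ that contains their role names, it is ExpSpace-complete to decide whether they are $\Sigma$-synonymous. The lower bound holds for $\Sigma=\{r\}$ and equinumerous TBoxes of role depth one.*

The lower bound builds on Example 8. We use exponentially many negative vertices, each of which must be compensated by one of several positive vertices. Certain pairs of choices conflict, and linkage allows one choice to be changed at a time. Such changes can simulate a Turing machine.

**Corollary 11.** *The isomorphism problem for finitely presented tense algebras is ExpSpace-complete. It remains ExpSpace-hard for pairs of algebras with the same finite quotients.*

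## 5 Computing Definitions / Definition Depth

The distance between the families in Theorem 6 controls the role depth of the definitions. Each step between comparable families adds a constant to the depth. Conversely, definitions of depth $k$ give distance $O((k+4^n)^2)$. This yields matching bounds.

**Theorem 12.**

1. *For $\Sigma$-synonymous ALCI-TBoxes, one can compute witnessing ALCI-definitions of role depth at most $2^{2^{O(n)}}$.*
2. *For all large $m$, there are $\{r\}$-synonymous TBoxes of role depth one and size polynomial in $m$ such that any witnessing ALCI-definitions include one of role depth at least $2^{2^{m-2}}$.*

## 6 Conclusions

Over a fixed set of roles, one can decide whether two ALCI-ontologies differ only in their choice of concept names. The answer is the same for first-order definitions as for definitions within ALCI.

We have not treated translations that redefine roles. These would put multiplicities on the edges of our graphs, and the unique decomposition behind Lemma 5 would no longer be available. Functional roles also call for other methods: if $r$ and $r^-$ are total and functional, then ALCI-definitions are sliding block codes, and the problem contains conjugacy of two-sided shifts of finite type. Finally, the result of lossy forgetting need not be a finite TBox [13]. It would be interesting to compare such results up to synonymy.

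## A Proofs for Section 2

**Proof of Theorem 3.** We begin with a locality argument of the kind used for modal characterization theorems [14]. Call a countable interpretation *rich* if it satisfies two conditions.

- Its edges form an undirected forest, without loops or parallel edges.
- For every role $\rho$ and concept $C$, every element has either no or infinitely many $\rho$-neighbours in $C$.

*Claim.* On any fixed rich interpretation, each first-order formula $\varphi(x)$ is equivalent to a concept.

By Gaifman's theorem [7], there is a $k$ such that, within one structure, the truth of $\varphi(d)$ depends only on the isomorphism type of the ball of radius $k$ around $d$. In a rich interpretation this ball is a tree. Consider a node at depth $j<k$. For each role and each $(k-j-1)$-profile, it has either no or countably infinitely many corresponding children, and its own $(k-j)$-profile determines which. By induction from the leaves, the $k$-profile of $d$ determines the ball. This proves the claim.

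Let $\mathcal T_1,\mathcal T_2$ be synonymous. If one is unsatisfiable, both are, and any definitions will do. Otherwise take, for each concept satisfiable w.r.t. $\mathcal T_1$, a finite model with an element that satisfies it. Unravel the model from this element along all roles, making countably infinitely many copies of each child. The disjoint union $\mathcal I$ of these trees is a rich model of $\mathcal T_1$, and every inclusion true in $\mathcal I$ follows from $\mathcal T_1$.

Let $\mathcal J$ be the model of $\mathcal T_2$ that corresponds to $\mathcal I$. By the claim, the private names of $\mathcal J$ are defined in $\mathcal I$ by concepts. Hence $\mathcal J$ is rich as well, and the private names of $\mathcal I$ are defined in $\mathcal J$ by concepts. Let $f$ and $g$ be the maps on interpretations given by these two lists of concepts.

The statements "$f(\mathcal I)\models\mathcal T_2$" and "$g(f(\mathcal I))=\mathcal I$" are expressed by inclusions true in $\mathcal I$. They therefore hold for all models of $\mathcal T_1$. So $f$ injects $\mathrm{Mod}_{\mathcal T_1}(\mathcal F)$ into $\mathrm{Mod}_{\mathcal T_2}(\mathcal F)$ for every $\mathcal F$. For finite $\mathcal F$ it is bijective, by equinumerosity. Thus "$g(\mathcal J')\models\mathcal T_1$" and "$f(g(\mathcal J'))=\mathcal J'$" hold for all finite models $\mathcal J'$ of $\mathcal T_2$. These statements are again expressed by inclusions, so they hold for all models of $\mathcal T_2$. ∎

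## B Proofs for Section 3

Consider a family of subsets of $V$ that is closed under intersections and disjoint unions. A non-empty member is *prime* if it is not the disjoint union of two non-empty members.

**Lemma 13.** *Let $\mathfrak X,\mathfrak Y$ be such families. Every member has a unique partition into primes. If a relation has a tiling with first sides in $\mathfrak X$ and second sides in $\mathfrak Y$, then it has exactly one such tiling with prime sides.*

*Proof.* Partitions into primes exist by finiteness. A prime $P$ contained in a disjoint union of members $X_i$ is the disjoint union of the sets $P\cap X_i$, so it lies in a single $X_i$. Hence two partitions of a set into primes refine each other.

Splitting all sides of a tiling into primes gives a tiling with prime sides. In any such tiling, the first sides of the tiles meeting the column of a vertex $v$ partition the set of predecessors of $v$ into primes. So the first side of the tile containing $(u,v)$ is uniquely determined. The same holds for its second side. ∎

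**Proof of Lemma 5.** For $\mathfrak A^\theta$, only the existence of a tiling needs proof. Take the prime $\mathfrak A$-tiling of $E_r$. For a prime $Q$, let $X_Q$ be the union of all $P$ such that $P\times Q$ is a tile. This union is disjoint, so $X_Q\in\mathfrak A$. Moreover, $u\in X_Q$ iff $Q$ is one of the primes that partition the set of successors of $u$. This condition does not distinguish twins, so $X_Q\in\mathfrak A^\theta$.

Thus $E_r$ has a tiling with first sides in $\mathfrak A^\theta$ and second sides in $\mathfrak A$. Pass to the prime tiling for this pair of families, and repeat the argument with the two sides exchanged. The result is an $\mathfrak A^\theta$-tiling. It follows that merging yields a system.

For deletion, the sets $X\setminus Z$ are closed under intersection and satisfy $w(X\setminus Z)=w(X)$. Tilings restrict to tilings. ∎

A *conversion* is a sequence of systems in which each step is a reduction ($\downarrow$), the inverse of a reduction ($\uparrow$), or a change to a comparable admissible family ($\sim$).

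**Lemma 14.** *Suppose that a conversion of length $s$ joins $(G,\mathfrak A)$ and $(H,\mathfrak B)$, where $G$ and $H$ are reduced. Then there is an isomorphism $\pi:G\to H$ such that $\pi(\mathfrak A)$ and $\mathfrak B$ have distance at most $s^2$.*

*Proof.* Reductions preserve inclusions between families. So we may replace consecutive steps ${\sim}{\downarrow}$ with ${\downarrow}{\sim}$, and ${\uparrow}{\sim}$ with ${\sim}{\uparrow}$. We may also replace ${\uparrow}{\downarrow}$ with ${\downarrow}{\sim}{\uparrow}$. To see this, consider two reductions of one system.

- After mergings along $\theta$ and $\theta'$, continue on both sides to the quotient by the equivalence relation they generate. The resulting systems coincide.
- After deletions of $Z$ and $Z'$, delete the rest of $Z\cup Z'$ on both sides. Again the systems coincide.
- Suppose one side merges along $\theta$ and the other deletes $Z$. On the first side, delete the classes contained in $Z$. On the second, merge along the restriction of $\theta$. The graphs are isomorphic, because the vertices in $Z$ have weight $0$. The first family is generated by the images of the sets $X\setminus Z$ with $X\in\mathfrak A^\theta$, where $\mathfrak A$ is the family we started from. These images belong to the second family.

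If the conversion has $a$ steps $\uparrow$ and $b$ steps $\downarrow$, the third replacement can be applied at most $ab$ times. The first two keep the order of the arrows and only move $\downarrow$ left or $\uparrow$ right. So the process ends with a conversion of the form ${\downarrow^*}{\sim^*}{\uparrow^*}$ that has at most $ab+(s-a-b)\le s^2$ steps $\sim$. Since $G$ and $H$ are reduced, all its arrows are isomorphisms. ∎

To compare solutions and models, we regard both as *decorations* of $\mathcal F$, that is, assignments of symbols from finite alphabets to its elements and edges. A model assigns sets of private names to elements and one constant symbol to edges. Profiles in a decoration are taken over $\Sigma$, extended by a concept name for each element symbol and by a role name $r_a$ for the $r$-edges with symbol $a$.

A map between decorations, given for all $\mathcal F$, has *radius $k$* if there are fixed functions that compute

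- the new symbol of an element from its $k$-profile, and
- the new symbol of an $r$-edge from $r$, its old symbol and the $k$-profiles of its ends.

By induction on $j$, the new $j$-profile of an element is then determined by its old $(j+k)$-profile. Hence radii add under composition. A bijection has radius $k$ if it and its inverse do. Between the models of two TBoxes, such a bijection yields witnessing definitions of role depth at most $k$.

**Lemma 15.** *If a conversion of length $s$ joins $S(\mathcal T_1)$ and $S(\mathcal T_2)$, then $\mathcal T_1$ and $\mathcal T_2$ are $\Sigma$-synonymous, with ALCI-definitions of role depth $O(s+n)$.*

*Proof.* (a) *Models are solutions.* Use the standard tiling of $S(\mathcal T)$. If $d$ lies on an edge, then $w(K_d)>0$ iff all sets received by $d$ have the form $[t,K]$ for a single type $t$ with the label of $d$, and the union of these sets $K$ is $\mathrm{ex}(t)$. In that case $w(K_d)=1$. If $d$ is isolated, then $w(K_d)$ is the number of types $t$ with the label of $d$ and $\mathrm{ex}(t)=\emptyset$, and the number assigned to $d$ selects one of them.

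So solutions correspond to assignments of types $t_d$ that agree with the labels and satisfy
$$\mathrm{ex}(t_d)=\bigcup\{W_\rho(t_e)\mid \rho\text{ a role, } e\text{ a }\rho\text{-neighbour of }d\}.$$
By induction on concepts, these are exactly the assignments of realized types in the members of $\mathrm{Mod}_{\mathcal T}(\mathcal F)$. This bijection has radius $n$.

(b) *Changing the tiling.* We give a bijection of radius $1$ between the solutions for any $\mathfrak A$-tiling and those for the prime $\mathfrak A$-tiling. Let $\lambda$ be a label and $\mathcal X$ a set of sides. Let $f$ range over the functions that choose, for each $X\in\mathcal X$, one of the primes that partition $X$. Then $K=V_\lambda\cap\bigcap\mathcal X$ is the disjoint union of the sets
$$K^f=V_\lambda\cap\bigcap_{X\in\mathcal X}f(X).$$
They belong to $\mathfrak A$ and so have non-negative weight. We can therefore fix a bijection
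$$\{1,\dots,w(K)\}\longrightarrow\{(f,i)\mid 1\le i\le w(K^f)\}.$$

Given a solution, each element $d$ applies to its number the bijection for its label and its received sets, and obtains $(f_d,i_d)$. Its new number is $i_d$. An edge $(d,e)$ with tile $X\times Y$ gets the tile $f_d(X)\times f_e(Y)$. This is a solution for the prime tiling.

Conversely, take a solution for the prime tiling. Each of its tiles lies in a unique tile of the original tiling, which recovers the original assignment of tiles. If $d$ receives the same side $X$ from two edge ends, then the corresponding primes of $X$ agree, since otherwise $K_d$ would be empty. This recovers $f_d$ and hence the original number. The two maps are inverse and have radius $1$.

(c) *Steps of a conversion.* Each step leaves the solutions unchanged for suitable tilings. For comparable families, use a tiling from the smaller one. For merging, use an $\mathfrak A^\theta$-tiling and its image. For deletion, use any tiling and its restriction. A tile whose restriction is empty occurs in no solution, since it would force some $K_d$ to be a subset of $Z$. In all cases the weights $w(K_d)$ are preserved.

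By (b), changing tilings between consecutive steps costs radius $2$. The total radius is at most $2n+2(s+1)$. ∎

**Lemma 16.** *If $\mathcal T_1$ and $\mathcal T_2$ are $\Sigma$-synonymous with ALCI-definitions of role depth at most $k$, then a conversion of length $O(k+2^n)$ joins $S(\mathcal T_1)$ and $S(\mathcal T_2)$.*

*Proof.* Let $\Gamma$ consist of the subconcepts of the equivalent TBoxes $\mathcal T_i\cup\mathcal D_i$ and the concept names of $\Sigma$. Let $R$ be the set of types over $\Gamma$ realized in their models. By symmetry, it suffices to join $S(\mathcal T_1)$ with $S(R)$.

Define the *height* of $C\in\Gamma$ as its role depth after the definitions in $\mathcal D_1$ have been substituted. All heights are at most $h=n+2k$.

*Enlarging the set of concepts.* Start with the set $\Gamma_0$ used for $S(\mathcal T_1)$. For $j=0,\dots,h$, first add the missing existential restrictions of height $j$, and then the other missing concepts of height $j$. At each stage, types must respect $\mathcal T_1$ and the definitions of the names added so far.

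The second kind of addition extends each type in exactly one way and gives an isomorphic system. For the first kind, let $N$ be the set of new restrictions. Their fillers are already present. The new types are the sets $t\cup K$ with $t$ an old type and $K\subseteq N$. The new vertices are the pairs $(t\cup K,L\cup M)$ with $L\subseteq\mathrm{ex}(t)$ and $M\subseteq K$.

By (1), vertices with the same triple $(t,L,M)$ are twins. Merging them gives the weight
$$(-1)^{|\mathrm{ex}(t)\setminus L|}\sum_{M\subseteq K\subseteq N}(-1)^{|K\setminus M|},$$
which is $0$ unless $M=N$. Deleting the vertices with $M\ne N$ leaves the old graph. The resulting family contains each old set $[t,K_0]$, because this set is the image of the disjoint union $\bigcup_{K\subseteq N}[t\cup K,K_0]$, which is a union of merged classes.

Thus $O(h)$ steps join $S(\mathcal T_1)$ with $S(P_0)$, where $P_0$ is the set of all types over $\Gamma$ for $\mathcal T_1\cup\mathcal D_1$.

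*Eliminating types.* We now carry out type elimination [15] by reductions. A *witness* for $\exists\rho.C\in t$ is a type $t'$ with $C\in t'$, $W_\rho(t')\subseteq t$ and $W_{\rho^-}(t)\subseteq t'$. Obtain $P_{i+1}$ from $P_i$ by removing each $t$ that contains a restriction $F_t$ with no witness in $P_i$.

For such a type $t$ and $L\subseteq\mathrm{ex}(t)\setminus\{F_t\}$, the vertices $(t,L)$ and $(t,L\cup\{F_t\})$ have opposite weights. They are twins in $S(P_i)$, since by (1) a vertex distinguishing them would supply a witness. Merge all these pairs and delete them. This turns $S(P_i)$ into $S(P_{i+1})$.

It remains to show that $P_{h+2^n}=R$. No type in $R$ is ever removed. For the converse, note that the restriction to $\Gamma_0$ of a type in $P_i$ survives $i$ rounds of elimination for $\mathcal T_1$ over $\Gamma_0$. That process is stable after $2^n$ rounds, and its surviving types are realized in a model of $\mathcal T_1$.

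Given $t\in P_{h+2^n}$, choose witnesses repeatedly to build a tree of depth at most $h$ with root $t$, such that the nodes at depth $j$ have types in $P_{h-j+2^n}$. Identify each node at depth $h$ with an element of a fresh model of $\mathcal T_1$ that realizes the restriction of its type to $\Gamma_0$. All assigned types over $\Gamma_0$ are then realized, so we have a model of $\mathcal T_1$. Expand it according to $\mathcal D_1$. By induction on height, a node at depth $j$ satisfies a concept of $\Gamma$ of height at most $h-j$ iff its type contains that concept. So the root realizes $t$. ∎

**Proof of Theorem 6.** A normal form of $S(\mathcal T_i)$ is reached in at most $4^n$ steps. If $\pi(\mathfrak A_1)$ and $\mathfrak A_2$ are linked, we obtain a conversion between $S(\mathcal T_1)$ and $S(\mathcal T_2)$, and Lemma 15 applies.

Conversely, synonymous TBoxes have ALCI-definitions of some role depth $k$, by Theorem 3. Lemmas 16 and 14 give an isomorphism $\pi$ with
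$$\text{distance}(\pi(\mathfrak A_1),\mathfrak A_2)=O\big((k+4^n)^2\big). \tag{2}$$
∎

**Proof of Lemma 7.** By (1), the vertices $((c,K),L)$ with the same $c$ and $L$ are twins. Merge them. The sum of $(-1)^{|K\setminus L|}$ over all $K$ with $L\subseteq K\subseteq L_c^+$ is $1$ if $L=L_c^+$ and $0$ otherwise. For $c\in H$ we must subtract the corresponding sum for $L_c^-$. Deleting the vertices of weight $0$ gives the stated graph. The set of all vertices of colour $c$ belongs to the original family and is a union of merged classes, so its image belongs to the new family. ∎

**Proof of Theorem 9.** For finite $\mathcal F$, let
$$Z_G(\mathcal F)=\sum_h\prod_d w(h(d)),$$
where $h$ ranges over the homomorphisms $\mathcal F\to G$ that preserve labels exactly. Each $h$ assigns a tile to every edge. The maps that yield a given assignment are those with $h(d)\in K_d$ for all $d$, and they contribute $\prod_d w(K_d)$. So $Z_G(\mathcal F)$ is the number of solutions. By the proof of Lemma 15, $Z_{G_i}(\mathcal F)=|\mathrm{Mod}_{\mathcal T_i}(\mathcal F)|$.

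It remains to show that $Z_G=Z_H$ implies $G\cong H$ for reduced graphs. This is a variant of [5, 11], and we include a proof. Call a homomorphism *strong* if it also reflects edges, and let $Z'_G$ be the sum over strong homomorphisms. Then $Z_G(\mathcal F)$ is the sum of $Z'_G(\mathcal F')$ over all $\mathcal F'$ obtained from $\mathcal F$ by adding zero or more edges. Downward induction on the number of edges gives $Z'_G=Z'_H$.

We may assume that $G$ is non-empty and has at least as many vertices as $H$. Obtain $\mathcal F$ from $G$ by replacing each vertex $v$ with $k_v\geq1$ twins. Consider a strong homomorphism from $\mathcal F$ to $G$ or $H$. On any set that contains one copy of each vertex, it is injective because $G$ has no twins, and hence bijective. Exchanging one copy for another shows that all copies of $v$ have the same image. Therefore
$$\sum_{\pi:G\to G}\ \prod_v w(\pi(v))^{k_v}=\sum_{\pi:G\to H}\ \prod_v w(\pi(v))^{k_v},$$
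where both sums range over the isomorphisms that ignore weights. For distinct tuples $(a_v)$ of non-zero numbers, the functions $(k_v)\mapsto\prod_v a_v^{k_v}$ are linearly independent. The tuple $(w(v))_v$ occurs on the left, so it occurs on the right. This gives a weight-preserving isomorphism.

The reduced graphs can be computed in exponential time. Isomorphism of graphs of size $N$ is decidable in time $2^{(\log N)^{O(1)}}$ [3], and labels, weights and several edge relations can be encoded with polynomial overhead. This gives the ExpTime bound. For hardness, a TBox is equinumerous with $\{\top\sqsubseteq\bot\}$ iff it is unsatisfiable. The last statement follows from Theorem 6, since a graph has only finitely many admissible families. ∎

## C Proofs for Section 4

**Proof of Theorem 10, upper bound.** For a tiling $\mathcal P$, let $\langle\mathcal P\rangle$ be the closure of its sides and the sets $V_\lambda$ under intersections and disjoint unions. Call two tilings *compatible* if all intersections formed from their sides and the sets $V_\lambda$ have non-negative weight. Equivalently, both are $\mathfrak A$-tilings for a single admissible $\mathfrak A$.

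Every admissible family contains $\langle\mathcal P\rangle$ for each of its tilings $\mathcal P$. Tilings of comparable families are compatible. It follows that two admissible families are linked iff a tiling of the first and a tiling of the second are joined by a chain of compatible tilings. A tiling has size $2^{O(n)}$, and compatibility can be tested in space $2^{O(n)}$ by enumerating intersections.

Start from $S(\mathcal T_i)$ with its standard tiling and reduce the graph, maintaining a tiling $\mathcal P$. For a deletion, restrict $\mathcal P$. For a merging along $\theta$, search for a compatible tiling whose sides are unions of $\theta$-classes, and take its image. Such a tiling exists by Lemma 5. The current system $(G,\langle\mathcal P\rangle)$ is always joined to $S(\mathcal T_i)$ by a conversion. By Lemma 14, we end with the normal form up to isomorphism and linkage.

Now guess the isomorphism and then the chain, one tiling at a time. This takes nondeterministic exponential space, which suffices by Savitch's theorem. ∎

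**Proof of Theorem 10, lower bound.** Fix a deterministic Turing machine $M$ for an ExpSpace-complete language. On input $x$ it uses at most $2^m$ cells, where $m\ge2$ is polynomial in $|x|$. Assume that $M$ moves its head in every step, and accepts by erasing the tape and entering, in cell $0$, a state $q_{\rm acc}$ without instructions. We run $M$ on a circular tape with $2^m$ cells.

*Step 1: changing one letter at a time.* A configuration is a circular word of tape symbols with one head letter $(q,a)$. Write $\Box$ for the blank and $\mathsf{acc}$ for $(q_{\rm acc},\Box)$. For each instruction $(q,a)\mapsto(q',a',\text{right})$ and tape symbol $b$, take two new letters $\tau,\bar\tau$ and the four rules
$$(q,a)\,b\ \leftrightarrow\ \tau\,b\ \leftrightarrow\ \tau\,\bar\tau\ \leftrightarrow\ a'\,\bar\tau\ \leftrightarrow\ a'\,(q',b).$$
Use the mirror images for left moves. Each rule changes one letter. Let $\Lambda$ be the resulting alphabet, and call two circular words *adjacent* if a rule turns one into the other.

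A rule applied to a configuration begins a forward or backward step of $M$. At each of the three intermediate words, only the two neighbouring rules of the same chain apply. So the component of the initial configuration $y_0$ is its component in the configuration graph, with every edge subdivided.

Each configuration has at most one successor. Hence, if this component contains a word with the letter $\mathsf{acc}$, then it is a tree in which all configurations lead to that word. This happens iff $M$ accepts $x$, and the word is then the accepting configuration $y_1$.

*Step 2: variables and conflicts.* A *guard* is a tuple $g=(c,a,a',d)\in\Lambda^4$ with $a\neq a'$ such that no rule turns $cad$ into $ca'd$. We use two kinds of *variables*. Each cell $i$ is a variable with the *values* $(i,c)$, for $c\in\Lambda$. Each pair $(i,g)$ is a variable with the values $(i,g,1),\dots,(i,g,4)$. Write $D_z$ for the set of values of $z$. Variables are joined by *arcs*, each carrying one *conflict*:

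| arc | conflict |
|---|---|
| $(i,g)\to i-1$ | $((i,g,1),\ (i-1,c))$ |
| $(i,g)\to i$ | $((i,g,2),\ (i,a))$ |
| $i\to(i,g)$ | $((i,a'),\ (i,g,3))$ |
| $(i,g)\to i+1$ | $((i,g,4),\ (i+1,d))$ |

All tuples $(c,\mathsf{acc},\Box,d)$ are guards, so every value occurs in a conflict. We add a fixed number of copies of the guard $(\mathsf{acc},\mathsf{acc},\Box,\mathsf{acc})$, so many that the values $(i,\mathsf{acc})$ occur in more conflicts than any other value.

An assignment of values to variables is *legal* if it never uses both values of a conflict. Legal assignments are *connected* if one can be turned into the other through legal assignments, changing one variable at a time. The *word* of an assignment is its restriction to the cells.

Every word has a legal extension: give $(i,g)$ its value $2$ if cell $i$ does not hold $a$, and its value $3$ otherwise. Let $u_0,u_1$ be these extensions of $y_0,y_1$. All legal extensions of one word are connected, since there are no arcs between guard variables.

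Now take two words that differ only in cell $i$. A guard variable has no value that is legal for both words exactly when it sits at position $i$ and its guard describes this change, in either direction, with the actual neighbouring letters. So the two words have legal extensions that agree on all guard variables iff they are adjacent. It follows that two legal assignments are connected iff their words lie in the same component.

*Step 3: the graph.* The vertices of $G$ are the values, with weight $1$, and one vertex $z^*$ of weight $-1$ for each variable $z$. Put $B_z=D_z\cup\{z^*\}$. The relation $E_r$ consists of

- $B_z\times B_z$, for each variable $z$;
- $D_z\times D_{z'}$ together with $(z^*,b)$ and $(a,z'^*)$, for each arc $z\to z'$ with conflict $(a,b)$.

The conflicts on opposite arcs share no value. So $B_z$ is exactly the set of vertices that are both predecessors and successors of $z^*$. A value of $z$ in the conflict on an arc between $z$ and $z'$ is distinguished from the rest of $B_z$ by its edge with $z'^*$. Hence $G$ is reduced.

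An automorphism of $G$ permutes the sets $B_z$ and preserves the number of edges between a value and the negative vertices. It therefore permutes the values $(i,\mathsf{acc})$.

*Step 4: linkage is connectedness.* A *box* is a non-empty product $\prod_z U_z$, with $U_z\subseteq D_z$, that consists of legal assignments. Let $\mathfrak A$ be admissible, and let $X_z$ be its least member containing $z^*$. The tile of $(z^*,z^*)$ includes $X_z\times X_z$, so $X_z\subseteq B_z$. Since $w(X_z)\ge0$, the set $U_z=X_z\setminus\{z^*\}$ is non-empty.

The product $U(\mathfrak A)=\prod_zU_z$ is a box. Otherwise some arc $z\to z'$ has a conflict $(a,b)\in U_z\times U_{z'}$. The tiles of $(z^*,b)$ and $(a,z'^*)$ then both contain $(a,b)$. So they coincide and contain the non-edge $(z^*,z'^*)$.

If $\mathfrak A\subseteq\mathfrak B$, then $U(\mathfrak B)\subseteq U(\mathfrak A)$. The members of a box are connected. Hence linked families have connected boxes.

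Conversely, for a box $U$ let $\mathfrak A_U$ consist of all sets $X$ such that $z^*\in X$ implies $U_z\subseteq X$, for every $z$. This family is admissible. Conditions 1 and 2 are immediate. As tiles, take the squares $B_z\times B_z$ and, for each arc $z\to z'$ with conflict $(a,b)$, the rectangles
$$(\{z^*\}\cup U_z)\times\{b\}\qquad\text{and}\qquad\{a\}\times(\{z'^*\}\cup U_{z'}).$$
These two are disjoint because $U$ is a box. Each remaining edge joins two values and forms a tile by itself.

We have $\mathfrak A\subseteq\mathfrak A_{U(\mathfrak A)}$, and $\mathfrak A_U\subseteq\mathfrak A_{\{u\}}$ for $u\in U$. Two legal assignments that differ in one variable form a box. Hence families with connected boxes are linked.

*Step 5: the TBoxes.* For $u\in\{u_0,u_1\}$ we construct a TBox $\mathcal T_u$ with a normal form $(G,\mathfrak A)$ such that $U(\mathfrak A)=\{u\}$.

Write the values as $(i,q)$, where $i$ is the position and $q$ ranges over a fixed finite set. We represent them as colours, using names $X_0,\dots,X_{m-1}$ for the bits of $i$ and a name $A_q$ for each $q$. Let the Boolean concept $R_k$ say that $i\equiv k\pmod 4$. Let $\mathrm{Ex}$ consist of all restrictions
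$$\exists\rho.(A_q\sqcap R_k\sqcap Y),$$
where $\rho\in\{r,r^-\}$, $k<4$, and $Y$ is some $X_j$ or $\neg X_j$.

For a vertex $v$, let $L(v)$ be the union of the sets $W_\rho(c)$ over both roles $\rho$ and all values $c$ that are $\rho$-neighbours of $v$ in $G$. The neighbours of a vertex at position $i$ lie at positions $i-1,i,i+1$. So $v$ has at most one $\rho$-neighbour with a given $q$ and a given residue modulo $4$. Therefore, for every value $c$,
$$W_\rho(c)\subseteq L(v)\quad\text{iff}\quad c\text{ is a }\rho\text{-neighbour of }v. \tag{3}$$

For $c\in D_z$, put $L_c^+=L(c)$ and $L_c^-=L(z^*)$. Then $L_c^-\subsetneq L_c^+$. For $F\in\mathrm{Ex}$, let $C_F^+$ and $C_F^-$ be Boolean concepts that hold of a colour $c$ iff $F\in L_c^+$ and iff $F\in L_c^-$, respectively. Let $H_u$ be a Boolean concept that holds of exactly the values used by $u$.

These concepts can be constructed in polynomial time. Indeed, $G$ is invariant under rotation of the tape, the bits of $i\pm1$ have formulas of size $O(m)$, and $y_0,y_1$ are blank outside an initial segment of polynomial length. Let $\mathcal T_u$ state that every element satisfies exactly one $A_q$, and let it contain
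$$F\sqsubseteq C_F^+\quad(F\in\mathrm{Ex}),\qquad\qquad H_u\sqsubseteq\bigsqcup_{F\in\mathrm{Ex}}(F\sqcap\neg C_F^-).$$

Lemma 7 applies, with $H$ the set of values used by $u$. Identify $(c,L_c^+)$ with $c$, and $(u(z),L^-_{u(z)})$ with $z^*$. By (1) and (3), the edges with at least one positive end are those of $G$, and each $z^*$ has a loop. For $z\ne z'$, an edge $(z^*,z'^*)$ would require an arc $z\to z'$ with conflict $(u(z),u(z'))$, which legality excludes. So the graph is $G$. The family contains every $\{z^*,u(z)\}$, so its box is $\{u\}$.

*Conclusion.* By Theorem 9, $\mathcal T_{u_0}$ and $\mathcal T_{u_1}$ are equinumerous. By Theorem 6 and Step 4, they are synonymous iff $u_0$ is connected to $\pi(u_1)$ for some automorphism $\pi$ of $G$. If $M$ accepts $x$, the identity works. Conversely, the word of $\pi(u_1)$ contains $\mathsf{acc}$ by Step 3, so such a connection implies acceptance by Steps 1 and 2. ∎

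**Proof of Corollary 11.** The first statement is Theorem 10 for $\Sigma=\{r\}$. Every non-trivial finite tense algebra is the power set algebra of a finite $\{r\}$-interpretation $\mathcal F$. The homomorphisms into it from the algebra presented by $\mathcal T$ correspond to the members of $\mathrm{Mod}_{\mathcal T}(\mathcal F)$. So equinumerous TBoxes give equally many homomorphisms into each finite algebra. Sorting homomorphisms by their image and using induction on its size, they also give equally many surjective ones. ∎

## D Proofs for Section 5

**Proof of Theorem 12.** (1) A graph with at most $4^n$ vertices has at most $2^{2^{O(n)}}$ tilings. By the description of linkage in Appendix C, linked families therefore have distance at most $2^{2^{O(n)}}$. Theorem 6 and Lemma 15 give the bound on the role depth. Witnessing definitions can be found by enumeration, since equivalence of TBoxes is decidable.

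(2) Apply the construction of Appendix C to a machine that, on input $1^m$, uses $2^{O(m)}$ cells and accepts after at least $2^{2^m}$ steps. We obtain synonymous TBoxes of total length $n$ polynomial in $m$.

The component of $y_0$ is a tree. The words of a box form a product set in which any two words that differ in one cell are adjacent. If there were three or more such words, they would contain a cycle of length three or four. So a box in this component has at most two words, and they are adjacent.

Suppose that definitions of role depth at most $k$ exist. By (2) and Step 4, there is a chain of $O((k+4^n)^2)$ boxes from $\{u_0\}$ to $\{\pi(u_1)\}$, for some automorphism $\pi$, in which consecutive boxes intersect. The word of $\pi(u_1)$ contains $\mathsf{acc}$ and lies in the component of $y_0$, so it is $y_1$. Since $y_0$ and $y_1$ are at least $2^{2^m}$ steps apart, we get
$$(k+4^n)^2=\Omega\big(2^{2^m}\big).$$
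As $n$ is polynomial in $m$, it follows that $k\ge 2^{2^{m-2}}$ for all large $m$. ∎
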